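# Acyclic Greedy Fans: A short proof of the structure theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal A$ be a family of nonempty subsets of a finite set that contains all singletons. Hirai proved that the acyclic greedy fans with vertex set $\mathcal A$ correspond to the maximal cones of a polyhedral fan, the *secondary greedy fan*. We give a short, self-contained proof. Each greedy poset carries an explicit binary relation, which determines its greedy fan and is determined by it. A three-line exchange lemma for this relation exhibits the intersection of any two maximal cones as a face of both. No analysis of adjacent cones and no facet-to-facet theorem is needed. The same description shows that acyclic greedy fans are iterated stellar subdivisions and are regular. Finally, a family on five points shows that the secondary greedy fan itself need not be regular, which answers a question of Hirai.

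**Keywords:** greedy algorithms, order cones, regular triangulations

## 1 Introduction

Let $V$ be a nonempty finite set, and let $\mathcal A\subseteq 2^V\setminus\{\emptyset\}$ contain every singleton. For $f:\mathcal A\to\mathbf R$ and $w\in\mathbf R^V_+$, consider the linear program

$$
\min\Big\{\sum_{A\in\mathcal A}\lambda(A)f(A)\ \Big|\ \sum_{A\in\mathcal A}\lambda(A)\chi_A=w,\ \ \lambda\ge 0\Big\}. \tag{1.1}
$$

A dual greedy algorithm builds a feasible solution by repeatedly choosing a set and giving it as much weight as possible. Algorithms of this kind were studied by Faigle and Kern [1], Frank [3], and Kashiwabara and Okamoto [6], among others. In Frank's version, a partial order on the family governs the choice.

Hirai [5] gave these algorithms a geometric form. For a suitable poset $\mathcal P$ on $\mathcal A$, called *greedy*, the supports of the outputs span a simplicial subdivision $\Delta_{\mathcal P}$ of $\mathbf R^V_+$, called an *acyclic greedy fan*. His structure theorem [5, Theorems 3.10 and 3.12] describes all these fans at once. Each comes from a unique coarsest greedy poset, and the order cones of the coarsest posets form a polyhedral subdivision $\mathcal N(\mathcal A)$ of the order cone of $(\mathcal A,\subseteq)$.

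The proof in [5] has several stages. An induction comparing two runs of the algorithm yields a criterion for two fans to be equal. This criterion is used to show that greedy posets with a common fan are closed under meets, and to control transpositions in linear extensions. Stanley's description of order polytopes [9] then shows that adjacent cones share a facet. The Gruber–Ryshkov theorem [4] finally passes from facets to all faces. We know of no other proof.

The purpose of this paper is to prove the full theorem directly. Write $A\to B$ if $A$ meets $B$ and $B$ is a maximal element of $\mathcal P$ among the subsets of $A\cup B$. Let $\to'$ be the same relation for a second greedy poset. The proof rests on the following observation:

> If $A\to' B$, then some $M$ satisfies $A\to M$, $B\to M$ and $M\to' B$.

Thus each inequality $z(A)\le z(B)$ of the second cone follows from an inequality $z(A)\le z(M)$ of the first cone and an equation $z(M)=z(B)$ that is forced on their intersection. This is the face property, in every codimension.

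Section 2 develops the relation $\to$ and shows that it carries the same information as $\Delta_{\mathcal P}$. Subsection 3.1 proves the structure theorem. The remaining two subsections are not needed for it. Subsection 3.2 reproves the other main result of [5], on stellar subdivisions and regularity. Subsection 3.3 answers [5, Problem 3.14] in the negative, so the structure theorem cannot in general be proved by exhibiting a polyhedron. We use only elementary polyhedral geometry, as in [12], and assume no result of [5].

The condition defining $\to$ comes from [5, Proposition 3.18]. There it is obtained after the coarsest posets have been constructed, as a property of their covering pairs. The argument of our Lemma 2.1 (1) also occurs inside proofs in [5]. Our contribution is to start from this relation, on all pairs, and to derive everything from Lemma 2.3 and Proposition 2.4. Fans of order cones in general are treated by Postnikov, Reiner and Williams [8] and by Morton, Pachter, Shiu, Sturmfels and Wienand [7]. The latter authors characterize complete fans of this kind by a local axiom, using Tits' theorem on reduced words. We do not need that characterization.

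## 2 Greedy Posets and Their Fans

Fix $V$ and $\mathcal A$ as above, and put $n=\#V$. The letters $A,B,M$ denote members of $\mathcal A$, and $\chi$ denotes characteristic vectors. For $\mathcal F\subseteq\mathcal A$, let $\operatorname{cone}\mathcal F$ be the conical hull of $\{\chi_A\mid A\in\mathcal F\}$.

A *fan* is a finite set of polyhedral cones, closed under taking faces, in which any two cones intersect in a face of both. It is a *subdivision* of the union of its cones. It is *regular* if it is the normal fan of a polyhedron. A poset $(\mathcal A,\le')$ *refines* $(\mathcal A,\le)$ if $A\le B$ implies $A\le' B$.

### 2.1 The Arrow Relation

For a poset $\mathcal P=(\mathcal A,\le)$ and $X\subseteq V$, let $\Phi_{\mathcal P}(X)$ be the set of maximal elements of $\{A\in\mathcal A\mid A\subseteq X\}$. It is nonempty whenever $X$ is. We drop the subscript when the poset is clear. The poset $\mathcal P$ is *greedy* if

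**(P1)** $A\subseteq B$ implies $A\le B$, and

**(P2)** for every $X\subseteq V$, distinct members of $\Phi(X)$ are disjoint.

In particular, every linear extension of $(\mathcal A,\subseteq)$ is greedy.

This agrees with the definition in [5]. The axioms (C1), (C2) and (M1) there hold automatically, and (M2) is (P2). The remaining requirement is that each $B$ lie in some $\Phi(X)$, or equivalently in $\Phi(B)$. Under (P2) this says that $\Phi(B)=\{B\}$ for each $B$, which is (P1).

For a greedy poset $\mathcal P$, define its *arrows* by

$$
A\to B\quad\Longleftrightarrow\quad A\cap B\neq\emptyset\ \text{ and }\ B\in\Phi(A\cup B).
$$

A maximal element remains maximal in any subfamily containing it. Hence

$$
A\subseteq X,\quad B\in\Phi(X),\quad A\cap B\ne\emptyset\quad\Longrightarrow\quad A\to B. \tag{2.1}
$$

**Lemma 2.1.** *Let $\mathcal P$ be greedy.*

(1) *If $A\cap B\ne\emptyset$ and $M\in\Phi(A\cup B)$, then $A\to M$ and $B\to M$.*

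(2) *$A\subseteq B$ implies $A\to B$, and $A\to B$ implies $A\le B$.*

*Proof.* (1) If $M$ missed $A$, it would be a proper subset of $B$, and (P1) would contradict its maximality. So $M$ meets $A$, and likewise $B$. Now apply (2.1).

(2) The first claim holds because $B\in\Phi(B)$ by (P1). For the second, choose $M\in\Phi(A\cup B)$ with $A\le M$. It meets $B$ by (1), so $M=B$ by (P2). □

By Lemma 2.1 (2), the transitive closure of $\to$ is a partial order on $\mathcal A$. We denote this poset by $\mathcal P^\circ$. It is refined by $\mathcal P$.

**Lemma 2.2.** *If $\mathcal P$ is greedy, then so is $\mathcal P^\circ$.*

*Proof.* Lemma 2.1 (2) gives (P1). Suppose that $A,B\in\Phi_{\mathcal P^\circ}(X)$ meet, and take $M\in\Phi_{\mathcal P}(A\cup B)$. Then $M\subseteq X$, $A\to M$ and $B\to M$. Maximality in $\mathcal P^\circ$ gives $A=M=B$. □

The next lemma is the heart of the proof.

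**Lemma 2.3 (Exchange).** *Let $\mathcal P$ and $\mathcal P'$ be greedy posets on $\mathcal A$, with arrows $\to$ and $\to'$. If $A\to' B$, then there is $M$ with*

$$
A\to M,\qquad B\to M,\qquad M\to' B.
$$

*In particular, if $\mathcal P'$ refines $\mathcal P$, then the two posets have the same arrows.*

*Proof.* Take $M\in\Phi_{\mathcal P}(A\cup B)$. Lemma 2.1 (1) gives $A\to M$ and $B\to M$. Since $M\subseteq A\cup B$, $M$ meets $B$, and $B\in\Phi_{\mathcal P'}(A\cup B)$, we get $M\to' B$ from (2.1).

If $\mathcal P'$ refines $\mathcal P$, then arrows of both kinds respect $\le'$. So $B\le' M\le' B$, whence $M=B$ and $A\to B$. The same argument with $\to$ and $\to'$ interchanged gives the converse. □

### 2.2 The Fan of a Greedy Poset

Let $\mathcal P$ be greedy and $w\in\mathbf R^V_+$. The algorithm of [5] runs as follows.

> **Procedure** `Dual_Greedy`. Start with $X_1=V$, $w_1=w$ and $\lambda=0$. For $i=1,\dots,n$:
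>
> choose $B_i\in\Phi(X_i)$, and an element $e_i\in B_i$ minimizing $w_i$ on $B_i$;
>
> set $\lambda(B_i)=w_i(e_i)$, $\ w_{i+1}=w_i-\lambda(B_i)\chi_{B_i}$ and $X_{i+1}=X_i\setminus\{e_i\}$.

The sets $B_i$ are distinct, since no later set contains $e_i$. Each $w_i$ is nonnegative and vanishes outside $X_i$, so $w_{n+1}=0$. The output $\lambda$ is therefore a *decomposition* of $w$, by which we mean a feasible solution of (1.1). Define

$$
\Delta_{\mathcal P}=\{\operatorname{cone}(\operatorname{supp}\lambda)\mid \lambda\text{ is an output for some }w\in\mathbf R^V_+\}.
$$

The sets $\Delta_{\mathcal P}$ are the *acyclic greedy fans* on $\mathcal A$.

Call $\mathcal F\subseteq\mathcal A$ *admissible* if every $A\in\mathcal A$ has an element $e$, called a *witness*, such that

$$
e\in B\in\mathcal F\quad\Longrightarrow\quad A\to B. \tag{2.2}
$$

Call $\mathcal F$ *weakly admissible* if the same holds with $A\le B$ in place of $A\to B$. Admissible families are weakly admissible by Lemma 2.1 (2).

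**Proposition 2.4.** *Let $\mathcal P$ be greedy. Each $w\in\mathbf R^V_+$ has exactly one decomposition $\lambda^w$ with weakly admissible support. It is the output of every run, and its support is admissible. Consequently the two notions of admissibility coincide, and*

$$
\Delta_{\mathcal P}=\{\operatorname{cone}\mathcal F\mid\mathcal F\text{ is admissible}\} \tag{2.3}
$$

*is a simplicial subdivision of $\mathbf R^V_+$.*

*Proof.* Consider any run and any $A$. Let $e_i$ be the first element of $A$ to be deleted, so that $A\subseteq X_i$. If $e_i\in B_j$, then $j\le i$. Hence $A\subseteq X_j$, and $A\to B_j$ by (2.1). Thus $e_i$ is a witness for $A$, and the output has admissible support.

Suppose that $\lambda\neq\mu$ are decompositions of $w$ with weakly admissible supports. Take $A$ maximal in $\mathcal P$ with $\lambda(A)\ne\mu(A)$, say $\lambda(A)<\mu(A)$. Let $e$ be a witness for $A$ with respect to $\operatorname{supp}\lambda$. Then

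$$
w(e)=\sum_{B\ni e,\ B\ge A}\lambda(B)\ <\ \sum_{B\ni e,\ B\ge A}\mu(B)\ \le\ w(e),
$$

a contradiction. This proves uniqueness.

A weakly admissible family $\mathcal F$ is therefore the support of the output for $\sum_{A\in\mathcal F}\chi_A$. So it is admissible, and (2.3) follows. Subfamilies of admissible families are admissible. Uniqueness then shows that the vectors of an admissible family are linearly independent, and that $\operatorname{cone}\mathcal F\cap\operatorname{cone}\mathcal G=\operatorname{cone}(\mathcal F\cap\mathcal G)$ for admissible $\mathcal F,\mathcal G$. □

**Proposition 2.5.** *Two greedy posets on $\mathcal A$ have the same fan if and only if they have the same arrows.*

*Proof.* The arrows determine the fan by (2.3). Conversely, the fan determines $\lambda^w$, which lists the coordinates of $w$ in the smallest cone containing it. So it suffices to show, for $A\cap B\neq\emptyset$ and $w=\chi_{A\cup B}$, that $A\to B$ holds exactly when $\lambda^w(B)>0$.

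Let $M\in\Phi(A\cup B)$, and let $e$ be a witness for $M$ with respect to $\operatorname{supp}\lambda^w$. A member of this support that contains $e$ is a subset of $A\cup B$ and is $\ge M$, so it equals $M$. Hence $\lambda^w(M)=w(e)=1$.

If $A\to B$, we may take $M=B$. Otherwise $M\ne B$, and $M$ meets $B$ by Lemma 2.1 (1). Since $w\le1$, this forces $\lambda^w(B)=0$. □

**Remark 2.6.** It is also easy to see that $\Delta_{\mathcal P}$ is a greedy fan in the recursive sense of [5]. Let $M\in\Phi(X)$, and let $\mathcal F$ be an admissible family of subsets of $X$. Then $\mathcal F\cup\{M\}$ is admissible: a set $A\subseteq X$ keeps its witness by (2.1), and any other $A$ has a witness outside $X$. So $\chi_M$ is a generator of every maximal cone of the restriction of $\Delta_{\mathcal P}$ to $\mathbf R^X_+$. Induction on $\#X$ gives the recursive condition.

## 3 The Secondary Greedy Fan

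### 3.1 The Structure Theorem

The *order cone* of a poset $\mathcal P=(\mathcal A,\le)$ is the full-dimensional cone

$$
K_{\mathcal P}=\{z\in\mathbf R^{\mathcal A}\mid z(A)\le z(B)\text{ whenever }A\le B\}.
$$

Put

$$
\mathcal H(\mathcal A)=\{\mathcal P^\circ\mid\mathcal P\text{ is a greedy poset on }\mathcal A\}.
$$

Let $\mathcal N(\mathcal A)$ consist of the cones $K_{\mathcal P}$ with $\mathcal P\in\mathcal H(\mathcal A)$, together with their faces.

**Theorem 3.1** (Hirai [5, Theorems 3.10 and 3.12]). *Let $\mathcal A\subseteq2^V\setminus\{\emptyset\}$ contain every singleton. Then $\mathcal H(\mathcal A)$ consists of greedy posets, and the following hold.*

(1) *Distinct members of $\mathcal H(\mathcal A)$ have distinct fans.*

(2) *Every greedy poset on $\mathcal A$ refines exactly one member of $\mathcal H(\mathcal A)$, and has the same fan as that member.*

(3) *$\mathcal N(\mathcal A)$ is a polyhedral subdivision of $K_{(\mathcal A,\subseteq)}$.*

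*Proof.* Let $\mathcal P$ be greedy. Then $\mathcal P^\circ$ is greedy by Lemma 2.2, and has the same arrows as $\mathcal P$ by Lemma 2.3. So each member of $\mathcal H(\mathcal A)$ is the transitive closure of its own arrows, and (1) follows from Proposition 2.5.

If $\mathcal P$ refines $\mathcal Q\in\mathcal H(\mathcal A)$, then the two posets have the same arrows by Lemma 2.3. Hence $\mathcal Q=\mathcal P^\circ$ and $\Delta_{\mathcal Q}=\Delta_{\mathcal P}$. Since $\mathcal P$ does refine $\mathcal P^\circ$, this proves (2).

We turn to (3). By (P1), all the cones lie in $K_{(\mathcal A,\subseteq)}$. Given $z\in K_{(\mathcal A,\subseteq)}$, sort $\mathcal A$ by increasing $z$, breaking ties by increasing cardinality and then arbitrarily. The result is a linear extension $\mathcal P$ of inclusion, and $z\in K_{\mathcal P}\subseteq K_{\mathcal P^\circ}$. So the cones cover $K_{(\mathcal A,\subseteq)}$.

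Now let $\mathcal P,\mathcal P'\in\mathcal H(\mathcal A)$. Their cones $K,K'$ are defined by the inequalities of their arrows. We claim that

$$
K\cap K'=\{z\in K\mid z(B)=z(M)\text{ whenever }B\to M\text{ and }M\to'B\}. \tag{3.1}
$$

The inclusion $\subseteq$ is immediate. Conversely, let $z$ lie in the right-hand side and let $A\to'B$. With $M$ as in Lemma 2.3, we have

$$
z(A)\le z(M)=z(B).
$$

Hence $z\in K'$, which proves (3.1).

The right-hand side of (3.1) arises from $K$ by turning some defining inequalities into equations. So $K\cap K'$ is a face of $K$, and by symmetry a face of $K'$.

Finally, let $F,F'$ be faces of $K,K'$. Then $F\cap F'$ is the intersection of the faces $F\cap K'$ and $K\cap F'$ of $K\cap K'$. It is thus a face of $K$ and of $K'$, and hence of $F$ and of $F'$. □

**Remark 3.2.** In [5], the set $\mathcal H(\mathcal A)$ is specified by an existence statement. It is the same set as ours. Indeed, suppose that every greedy poset refines exactly one member of a set of greedy posets. That set must contain each coarsest greedy poset. It can contain no other, since any other refines both itself and a coarsest one.

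**Example 3.3.** Let $\mathcal A=\{12,23,13,1,2,3\}$, where $12$ stands for $\{1,2\}$. In a linear extension of inclusion, let $M$ be the largest pair. Apart from inclusions, the only arrows go from the other two pairs to $M$. So $\mathcal N(\mathcal A)$ has three maximal cones, according to which pair maximizes $z$. This recovers [5, Example 3.11].

### 3.2 Stellar Subdivisions and Regularity

Let $\Sigma$ be a simplicial fan and $p$ a nonzero point of one of its cones. The *stellar subdivision* $\mathrm{st}_p\Sigma$ keeps the cones that do not contain $p$. It replaces each cone containing $p$ by the cones spanned by $p$ and a face not containing $p$. The result is a simplicial fan with the same union. Let $\Delta_0$ be the fan of faces of $\mathbf R^V_+$, and write $x(A)=\sum_{e\in A}x(e)$.

The following statement is [5, Theorem 3.5 and Corollary 3.6]. The right-hand sides in (2) are those of [5, Remark 3.7], with $1/2$ in place of a sufficiently small $\epsilon$.

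**Theorem 3.4.** *Let $\mathcal P$ be a greedy poset on $\mathcal A$, and let $A_1>A_2>\dots>A_m$ be any linear extension of it. Then*

(1) $\Delta_{\mathcal P}=\mathrm{st}_{\chi_{A_m}}\cdots\,\mathrm{st}_{\chi_{A_1}}\Delta_0$;

(2) *$\Delta_{\mathcal P}$ is the normal fan of $Q=\{x\in\mathbf R^V\mid x(A_i)\le-2^{-i}\ (1\le i\le m)\}$.*

*Proof.* By Lemma 2.3 and Proposition 2.5, we may replace $\mathcal P$ by its linear extension. All the fans in the statement subdivide $\mathbf R^V_+$, so in each part one inclusion suffices.

(1) Given $w\in\mathbf R^V_+$, put

$$
u_0=w,\qquad t_i=\min_{e\in A_i}u_{i-1}(e),\qquad u_i=u_{i-1}-t_i\chi_{A_i}.
$$

The vectors $u_i$ are nonnegative and decreasing, and $u_m=0$ because every singleton occurs in the list. Also $u_i$ vanishes at some $e\in A_i$, and then $t_j=0$ whenever $j>i$ and $e\in A_j$. Thus $t$ is a decomposition with weakly admissible support, and $t_i=\lambda^w(A_i)$.

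Let $\Sigma_k$ be the fan after $k$ subdivisions. We show by induction that the vectors with positive coefficients in

$$
w=\sum_{i\le k}t_i\chi_{A_i}+\sum_{e\in V}u_k(e)\chi_{\{e\}}
$$

are the generators of a cone $C_k\in\Sigma_k$. This is clear for $k=0$.

By (P1), no $A_i$ with $i<k$ is a subset of $A_k$. So the orthant $\mathbf R^{A_k}_+$ is still a cone of $\Sigma_{k-1}$, and at stage $k-1$ its generators have coefficients $u_{k-1}(e)$. It follows that $\chi_{A_k}\in C_{k-1}$ exactly when $t_k>0$. If $t_k=0$, then $C_k=C_{k-1}$ survives the subdivision. If $t_k>0$, then step $k$ removes at least one generator of $\mathbf R^{A_k}_+$ from $C_{k-1}$ and adds $\chi_{A_k}$. This again gives a cone of $\Sigma_k$. The case $k=m$ shows that $\Delta_{\mathcal P}\subseteq\Sigma_m$.

(2) The normal cone at $x\in Q$ is $\operatorname{cone}\mathcal T$, where $\mathcal T$ is the family of tight constraints. Suppose that $\mathcal T$ is not weakly admissible. Then some $A_i$ is covered by the sets $A_j\in\mathcal T$ with $j>i$. The singleton constraints give $x\le0$, so

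$$
x(A_i)\ \ge\sum_{j>i,\ A_j\in\mathcal T}x(A_j)\ \ge\ -\sum_{j=i+1}^m2^{-j}\ >\ -2^{-i},
$$

a contradiction. By Proposition 2.4, every normal cone of $Q$ belongs to $\Delta_{\mathcal P}$. □

See [11] for the general theory of such reverse lexicographic triangulations. When $\mathcal A$ is a building set, (1) is the stellar construction of the nested set complex, as in Feichtner and Kozlov [2].

### 3.3 A Nonregular Secondary Greedy Fan

Problem 3.14 of [5] asks whether $\mathcal N(\mathcal A)$ is regular. Nonregular fans of order cones are known to exist [7, Proposition 16], but we are not aware of an earlier example of the form $\mathcal N(\mathcal A)$. The obstruction below is the four-variable identity that Studený [10] used for conditional independence.

**Proposition 3.5.** *Let $V=\{1,\dots,5\}$, and let $\mathcal A$ consist of the singletons and*

$$
A=135,\qquad B=245,\qquad C=12,\qquad D=34.
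$$

*Then $\mathcal N(\mathcal A)$ is not regular.*

*Proof.* Suppose that $\mathcal N(\mathcal A)$ is the normal fan of a polyhedron with support function $h$. Then $h$ is finite and linear on each cone of $\mathcal N(\mathcal A)$. None of $A,B,C,D$ contains another. So for $S\subseteq\{A,B,C,D\}$, the vector $\chi_S\in\mathbf R^{\mathcal A}$ lies in $K_{(\mathcal A,\subseteq)}$. Put $\rho(S)=h(\chi_S)$. For distinct $I,J\in\{A,B,C,D\}\setminus S$, put

$$
\delta(I,J\mid S)=\rho(S\cup\{I\})+\rho(S\cup\{J\})-\rho(S)-\rho(S\cup\{I,J\}).
$$

We claim that $\delta(I,J\mid S)=0$ in the following cases:

(a) $\{I,J\}=\{C,D\}$ and $S\subseteq\{A,B\}$;

(b) $\{I,J\}=\{A,B\}$ and $\emptyset\ne S\subseteq\{C,D\}$.

Take a linear extension $\mathcal P$ of inclusion that begins, from the top, with the members of $S$, then $I$, then $J$. There is no arrow $J\to I$. In case (a), the two sets are disjoint. In case (b), their union is $V$ and the top element lies in $S$. Hence no arrow leaves any of the four families $S$, $S\cup\{I\}$, $S\cup\{J\}$, $S\cup\{I,J\}$. Their characteristic vectors all lie in $K_{\mathcal P^\circ}$, where $h$ is linear. This proves the claim.

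Next, we have the identity

$$
\sum_{S\subseteq\{C,D\}}(-1)^{\#S}\,\delta(A,B\mid S)=\sum_{S\subseteq\{A,B\}}(-1)^{\#S}\,\delta(C,D\mid S),
$$

since both sides equal $-\sum_{T\subseteq\{A,B,C,D\}}(-1)^{\#T}\rho(T)$. Seven of its eight terms vanish by the claim. Therefore $\delta(A,B\mid\emptyset)=0$, that is,

$$
h(\chi_{\{A\}}+\chi_{\{B\}})=h(\chi_{\{A\}})+h(\chi_{\{B\}}).
$$

A point of the polyhedron that maximizes $\chi_{\{A\}}+\chi_{\{B\}}$ must then maximize both summands. So both summands lie in $K_{\mathcal Q}$ for a single $\mathcal Q\in\mathcal H(\mathcal A)$. This means that $A$ and $B$ are both maximal in $\mathcal Q$. As they share the element $5$, this contradicts (P2) for $X=V$. □
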